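# The Finite-Cost Region for Decentralized Networked Control of Coupled Plants with Unreliable Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decentralized networked control system (DNCS) in which local controllers send their measurements to a remote controller over packet-dropping uplinks, and the remote controller relays what it receives over perfect downlinks. For dynamically decoupled plants, Ouyang, Asghari and Nayyar found the drop probabilities that allow a finite average quadratic cost. We allow arbitrary coupling, so that controllers can signal to one another through the plant. The plant is stabilizable, the cost is detectable, and the link states are i.i.d. in time but may be correlated across links. We define an explicit index $\theta$ and show that a linear strategy has finite cost if $\theta<1$. If $\theta\ge1$ and the law of the process noise is not singular (for instance, if it has a density), no measurable strategy has finite cost. This noise condition cannot be dropped. When $\theta<1$, the measurements jointly reveal the state exactly, and all links succeed together with positive probability, we also show that an optimal strategy exists, is mean-square stable, and is within a constant of the optimal total cost on every horizon. This strategy is characterized by a reduced problem rather than in closed form.

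## I. Introduction

A basic design question for a networked control system is how much packet loss it can tolerate. With a single decision maker, the question is well understood. Sinopoli et al. [1] showed that Kalman filtering has a critical loss probability. Park and Sahai [2] computed it in terms of eigenvalue cycles, that is, eigenvalues whose ratios are roots of unity. Marelli et al. [3] treated several sensors, leaving the boundary case undecided. Gupta, Martins and Baras [4] gave exact conditions for sensors that encode their measurements. In these works the sensors do not act on the plant.

Less is known when the transmitting devices are themselves controllers. For a DNCS with one remote controller and $N$ local controllers, the finite horizon problem was solved in [5] (see also [6]). Its infinite horizon counterpart was solved by Ouyang, Asghari and Nayyar [7], whose paper is our starting point. Their Theorem 2 states that the optimal average cost is finite if and only if

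$$p^n\Big(\min_K\rho(A^{nn}+B^{nn}K)\Big)^2<1,\qquad n=1,\dots,N, \tag{1}$$

where $p^n$ is the drop probability of link $n$ and $(A^{nn},B^{nn})$ describes plant $n$. It also gives optimal strategies through coupled Riccati equations. Related results cover two controllers [8], noisy outputs [9] and multiplicative noise [10]. All these models have either a single local controller or plants that are not affected by one another's states and local actions.

Coupling changes the problem, because a local action can then carry information. Such signaling can make linear strategies suboptimal [11]. It can also make stabilization possible. Without any communication links, a decentralized plant can be stabilized by time-varying feedback exactly when its quotient fixed modes are stable [12]–[15]. In a coupled DNCS, a controller whose link is down can signal to a neighbor whose link is up, and an unstable mode can be visible on different links at different times. The links therefore no longer have separate thresholds.

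### A. Contributions of the Paper

Throughout, the plant is stabilizable, the cost is detectable, the downlinks are perfect, and the link states are i.i.d. in time.

1. We extend (1) to arbitrary coupling, noisy partial measurements and correlated links. The condition $\theta<1$ is sufficient for finite cost under any noise with finite variance. If the process noise is not singular, it is necessary among all measurable strategies, boundary included. To our knowledge, this is the first exact condition for coupled plants in this model.

2. We give a linear signaling strategy for every point of this region. An example shows that strategies of the form that is optimal in [7] can have infinite cost inside the region.

3. Suppose that $\theta<1$, that the measurements jointly reveal the state exactly, and that all links can succeed at once. We prove that an optimal strategy exists and is mean-square stable, and we reduce the optimal cost to that of a single renewal cycle. Unlike [7], we do not obtain a closed form.

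### B. Organization

Section II fixes notation and Section III formulates the problem. Section IV defines $\theta$, and Section V develops the main theorem. Section VI contains examples and limitations, and Section VII concludes. The longer proofs are in the Appendices.

## II. Preliminaries

### A. Notations

Let $\mathcal N=\{1,\dots,N\}$. The superscripts $n,m$ index controllers, and $X_{s:t}=(X_s,\dots,X_t)$. We write $\rho(\cdot)$ for the spectral radius, which is zero on the zero space. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_P^2=x^\top Px$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. A real subspace is identified with its complexification when complex vectors occur. The letter $c$ denotes positive constants that may change from line to line.

### B. Two Standard Facts

If $\rho(F)<1$, then $\Xi=\sum_{k\ge0}(F^k)^\top F^k\succeq I$ satisfies, for some $\beta\in(0,1)$,

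$$\|Fx+y\|_\Xi^2\le\beta\|x\|_\Xi^2+c\|y\|^2\quad\text{for all }x,y. \tag{2}$$

Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. The algebraic Riccati equation then has a stabilizing solution $P_*\succeq0$ [16]. With $\Lambda=R+B^\top P_*B$ and $K_*=-\Lambda^{-1}B^\top P_*A$, we have $\rho(A+BK_*)<1$ and

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_{P_*}^2=\|x\|_{P_*}^2+\|u-K_*x\|_\Lambda^2. \tag{3}$$

## III. System Model and Problem Formulation

Controller $0$ is remote and controllers $n\in\mathcal N$ are local. The state $X_t\in\mathbb R^d$ and the local measurements obey

$$X_{t+1}=AX_t+\sum_{n=0}^NB^nU^n_t+W_t,\qquad Y^n_t=C^nX_t+V^n_t,\qquad X_0=0.$$

No structure is imposed on these matrices. Let $B=[B^0,\dots,B^N]$, and let $U_t$ and $V_t$ stack the actions and the measurement noises. The sequences $(W_t)$ and $(V_t)$ are i.i.d. with zero mean and finite variance. We write $\Sigma=\operatorname{cov}(W_t)$ and allow $V_t=0$.

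### A. Communication Model

The output of link $n$ is $Z^n_t=Y^n_t$ if $\Gamma^n_t=1$, and $Z^n_t=\emptyset$ if $\Gamma^n_t=0$. The vectors $\Gamma_t\in\{0,1\}^N$ are i.i.d. with an arbitrary law. The sequences $(W_t)$, $(V_t)$ and $(\Gamma_t)$ are mutually independent. For $D\subseteq\mathcal N$, define

$$q(D)=\mathbb P(\Gamma^n_t=0\text{ for all }n\in D),\qquad q(\emptyset)=1,\qquad p^n=q(\{n\}).$$

For independent links, $q(D)=\prod_{n\in D}p^n$. All controllers learn $Z_t=(Z_t^1,\dots,Z_t^N)$ before acting at time $t$.

### B. Information Structure and Cost

A strategy $g$ chooses each $U^n_t$ as a Borel function of $H^n_t$, where

$$H^0_t=\{Z_{0:t},U^0_{0:t-1}\},\qquad H^n_t=H^0_t\cup\{Y^n_{0:t},U^n_{0:t-1}\},\quad n\in\mathcal N.$$

We call $g$ *linear* if, for each realization of the link states, every action is linear in the available measurements and packets. Given $Q\succeq0$ and $R\succ0$, let

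$$J_T(g)=\mathbb E^g\sum_{t=0}^T\big(\|X_t\|_Q^2+\|U_t\|_R^2\big),\qquad J_T^*=\inf_gJ_T(g).$$

### C. Problem Formulation

**Problem 1.** Minimize $J_\infty(g)=\limsup_{T\to\infty}J_T(g)/(T+1)$ over all strategies.

The *decoupled model* of [7] is the case in which $Y^n_t$ is the $n$th block of $X_t$, the matrix $A$ is block diagonal, and $B^n$ acts only on block $n$ for $n\ge1$. That paper also takes the links and the noise blocks to be independent.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

The next assumption is used only for lower bounds.

**Assumption 2.** The law of $W_t$ is not singular with respect to Lebesgue measure on $\mathbb R^d$.

The last one is used only to construct an optimal strategy. It holds in the model of [7] when every $p^n<1$.

**Assumption 3.** $V_t=0$, the matrix obtained by stacking $C^1,\dots,C^N$ has rank $d$, and $\pi:=\mathbb P(\Gamma_t=(1,\dots,1))>0$.

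## IV. Signaling and Hidden Modes

For $n\in\mathcal N$, let $\mathcal R_n$ be the reachable subspace of $(A,B^n)$, and let $O^n$ stack $C^n,C^nA,\dots,C^nA^{d-1}$. Write $n\to m$ if $C^m\mathcal R_n\ne\{0\}$, which means that controller $n$ can influence measurement $m$. Since $\mathcal R_n$ is $A$-invariant, this is equivalent to $O^m\mathcal R_n\neq\{0\}$. Write $n\rightsquigarrow m$ if $n=m$ or a directed path leads from $n$ to $m$.

For $S\subseteq\mathcal N$, define the $A$-invariant subspaces

$$\mathcal R_S=\sum_{n\in S}\mathcal R_n,\qquad \mathcal U_S=\bigcap_{m\in\mathcal N\setminus S}\ker O^m.$$

We call $S$ *closed* if no edge leaves it, or equivalently if $\mathcal R_S\subseteq\mathcal U_S$. In that case $A$ induces a map $A_S$ on $\mathcal U_S/\mathcal R_S$. Its modes cannot be seen from outside $S$ and cannot be controlled from inside $S$.

Let $L$ be the least positive integer such that $\lambda^L=\tilde\lambda^L$ whenever $\lambda,\tilde\lambda$ are nonzero eigenvalues of $A$ whose ratio is a root of unity.

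**Definition 1.** A *hidden mode* is a triple $(S,\mu,v)$ with $S$ closed, $\mu\in\mathbb C$ and $v\in\mathbb C^d$, such that

$$|\mu|\ge1,\qquad v\in\mathcal U_S\setminus\mathcal R_S,\qquad A^Lv-\mu v\in\mathcal R_S.$$

The links that *expose* it at time $t$ are

$$D_t=\{m\in\mathcal N:\ C^mA^tv\ne0\ \text{ or }\ C^m\mathcal R_S\ne\{0\}\}.$$

Thus a link exposes the mode if its measurement sees the mode directly or can receive a signal from $S$. The sets $D_t$ are contained in $S$ and have period $L$.

**Definition 2.** The *weight* of a hidden mode is $|\mu|^2\prod_{t=0}^{L-1}q(D_t)$. The *index* is

$$\theta=\max_{(S,\mu,v)}\ |\mu|^2\prod_{t=0}^{L-1}q(D_t), \tag{4}$$

with $\theta=0$ if there is no hidden mode.

Only finitely many tuples $(\mu,D_0,\dots,D_{L-1})$ occur, and they do not depend on the law of the links. For independent links, $\theta<1$ is therefore a finite system of monomial inequalities in $p^1,\dots,p^N$.

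## V. Infinite Horizon Optimal Control

We divide Problem 1 into three questions.

- **(Q1)** Does some strategy have finite cost when $\theta<1$?
- **(Q2)** Can any strategy have finite cost when $\theta\ge1$?
- **(Q3)** When $\theta<1$, is the optimal cost attained, and by what strategy?

### A. Answering Q1

**Step 1: Removing what the local controllers can remove.** Let $\mathcal A$ be the real span of the matrices $ro$, where $r\in\mathcal R_m$, the row vector $o$ lies in the row space of $O^n$, and $n\rightsquigarrow m$. These are the corrections to the state that signaling permits without any link. For $x\in\mathbb C^d$, let

$$S(x)=\{m:\ O^nx\ne0\text{ for some }n\rightsquigarrow m\}.$$

This set is closed, and $x\in\mathcal U_{S(x)}$.

**Lemma 1.** *There is a real matrix $\Phi$ such that $\Phi^k-A^{kL}\in\mathcal A$ for all $k\ge1$, and such that $(S(v),\mu,v)$ is a hidden mode whenever $\Phi v=\mu v$, $v\ne0$ and $|\mu|\ge1$.*

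*Proof.* See Appendix B. ∎

**Step 2: Reporting the rest over the links.** Time is divided into frames. In each frame, the local controllers exchange data through the plant and then make these data visible on every link they can influence. The delivered packets are used for a joint correction at the end of the frame.

**Lemma 2.** *Suppose Assumption 1 holds and $\theta<1$. There are an integer $M$ and a linear strategy for $M$ steps, ignoring the packets of the first step, with the following property. In the absence of noise, it takes every initial state $x$ to $Fx$, where $F$ depends only on the link states and $\alpha^2:=\mathbb E\|F\|^2<1$.*

*Proof.* See Appendix C. ∎

Repeat this strategy in successive frames, clearing all memory between frames. Let $t_k$ be the start of frame $k$, and let $\eta_k$ be the norm of the vector of all noises in that frame. A frame has finitely many link patterns, so linearity gives

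$$\|X_{t_{k+1}}-F_kX_{t_k}\|\le c\,\eta_k,\qquad \|X_t\|+\|U_t\|\le c\,(\|X_{t_k}\|+\eta_k)\quad(t_k\le t<t_{k+1}). \tag{5}$$

Here $F_k$ has the law of $F$, and $(F_k,\eta_k)$ is independent of the past. Hence $\|X_{t_{k+1}}\|_2\le\alpha\|X_{t_k}\|_2+c$, and

$$\sup_t\ \mathbb E\big(\|X_t\|^2+\|U_t\|^2\big)<\infty. \tag{6}$$

### B. Answering Q2

**Lemma 3.** *Suppose Assumption 2 holds. There is $c>0$, independent of the law of the links, such that for every strategy and every $T\ge1$,*

$$\mathbb E\|X_T\|^2\ge c\sum_{k=1}^T\theta^{\lceil k/L\rceil}.$$

*Proof.* See Appendix D. ∎

To pass from the state to the cost, use Assumption 1 to choose $H$ with $\rho(A+HQ^{1/2})<1$, and write

$$X_{t+1}=(A+HQ^{1/2})X_t+(BU_t+W_t-HQ^{1/2}X_t).$$

By (2), the numbers $m_t=\mathbb E\|X_t\|_\Xi^2$ satisfy

$$m_{t+1}\le\beta m_t+a\,\mathbb E\big(\|X_t\|_Q^2+\|U_t\|_R^2\big)+b, \tag{7}$$

with constants $a,b>0$ independent of the strategy and the links. Summing gives

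$$(1-\beta)\sum_{t=0}^{T}\mathbb E\|X_t\|^2\le aJ_T(g)+b(T+1). \tag{8}$$

### C. Answering Q3

Suppose Assumption 3 holds. Call $s$ a *renewal time* if $s=0$ or all links succeed at time $s$. At such a time every controller knows $X_s$. Let $\tau$ be the first positive renewal time. For strategies $f$ that ignore $Z_0$, define the *cycle costs*

$$\Psi_h(f)=\mathbb E^f\sum_{0\le t<\min(\tau,h)}\|U_t-K_*X_t\|_\Lambda^2,\qquad \Psi_h^*=\inf_f\Psi_h(f),\qquad h=0,1,\dots,\infty.$$

**Lemma 4.** *Suppose Assumptions 1 and 3 hold and $\theta<1$. Then $\Psi^*_\infty<\infty$, and $\delta_h:=\Psi_\infty^*-\Psi_h^*\ge0$ decays geometrically in $h$.*

*Proof.* See Appendix E. ∎

For each $s\ge0$, choose $f_s$ with $\Psi_\infty(f_s)\le\Psi^*_\infty+2^{-s}$. Define a strategy $g^*$ as follows. If $s$ is the latest renewal time at time $t$, set

$$\bar X_t=(A+BK_*)^{t-s}X_s,\qquad U_t=K_*\bar X_t+\tilde U_{t-s}. \tag{9}$$

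The term $\tilde U$ is produced by running $f_s$ from time $s$, with each measurement $Y^n_t$ replaced by $Y^n_t-C^n\bar X_t$, both locally and in the packets.

**Lemma 5.** *Suppose Assumptions 1 and 3 hold and $\theta<1$, and let $J^*=\operatorname{tr}(P_*\Sigma)+\pi\Psi_\infty^*$. Then $g^*$ satisfies (6), and there is $c$ such that for all $T$,*

$$(T+1)J^*-c\le J_T^*\le J_T(g^*)\le(T+1)J^*+c.$$

*Proof.* See Appendix F. ∎

### D. Summary of the Infinite Horizon Results

**Theorem 1.** *Suppose Assumption 1 holds, and let $\theta$ be given by (4).*

*(i) If $\theta<1$, some linear strategy has finite average cost and satisfies (6).*

*(ii) Under Assumption 2, Problem 1 has finite optimal cost if and only if $\theta<1$. If $\theta\ge1$, every strategy has $\mathbb E\|X_T\|^2\ge cT$. If $\theta<1$, the optimal cost is at least $c_1/(1-\theta)-c_2$, where $c_1,c_2>0$ do not depend on the law of the links.*

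*(iii) If $\theta<1$ and Assumption 3 holds, the strategy $g^*$ of (9) is optimal for Problem 1 and satisfies (6). Moreover,*

$$J_\infty(g^*)=\operatorname{tr}(P_*\Sigma)+\pi\Psi^*_\infty,\qquad \sup_T\big(J_T(g^*)-J^*_T\big)<\infty.$$

*Proof.* Part (i) is Lemma 2 together with (6). Part (ii) follows from (i), Lemma 3 and (8). Part (iii) follows from Lemma 5, because $J_T(g)\ge J_T^*$ for every $g$. ∎

In many systems the condition takes a simpler form.

**Corollary 1.** *Suppose that at least one of the following holds:*

*(a) no ratio of two distinct eigenvalues of $A$ of modulus at least one is a root of unity;*

*(b) $n\to n$ for every $n\in\mathcal N$.*

*Then $\theta<1$ if and only if*

$$\rho(A_S)^2\,q(S)<1\quad\text{for every closed }S. \tag{10}$$

*Under Assumptions 1 and 2, condition (10) is necessary for finite cost even if the local controllers may encode their packets arbitrarily. In cases (a) and (b), encoding therefore cannot enlarge the finite-cost region.*

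**Corollary 2.** *In the decoupled model, $\theta<1$ is equivalent to (1), whatever the correlation among the links.*

Both corollaries are proved in Appendix G.

## VI. Discussion

### A. Effects of Coupling

In these examples, $Y^n_t$ is the $n$th block $X^n_t$ of the state, the links are independent, $Q$ and $R$ are identity matrices, and $|a|\ge1$. The noise is standard Gaussian except in Example 4.

**Example 1 (links can be pooled).** Consider the scalar plants

$$X^1_{t+1}=aX^1_t+U^0_t+W^1_t,\qquad X^2_{t+1}=\epsilon U^1_t+W^2_t.$$

For $\epsilon=0$, the finite-cost region is $a^2p^1<1$. For every $\epsilon\ne0$, controller 1 can signal over link 2, and Corollary 1 gives the region $a^2p^1p^2<1$.

**Example 2 (a moving mode).** Let $A$ be $a$ times the cyclic shift of $N$ scalar states. Let $B^0=I$ and $B^n=0$ for $n\ge1$. Then $L=N$, and the coordinate vectors are hidden modes of largest weight. The region is

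$$a^2\Big(\prod_n p^n\Big)^{1/N}<1.$$

Condition (10) reads $a^2\prod_np^n<1$, so it is not sufficient in general.

**Example 3 (static local gains do not suffice).** With $X^1_t\in\mathbb R^2$ and $X^2_t\in\mathbb R$, let

$$X^1_{t+1}=aX^1_t+U^2_t+W^1_t,\qquad X^2_{t+1}=U^1_t+W^2_t.$$

The closed sets are $\emptyset$ and $\{1,2\}$. There is no hidden mode, so the optimal cost is finite for all $p^1,p^2$.

The strategies of [7] have the form $U^n_t=K^nX^n_t+\phi^n_t(H^0_t)$. For any strategy of this form, absorb the gains $K^n$ into $A$ and regard the $\phi^n_t$ as remote actions. Choose $w\ne0$ with $K^1w=0$. Then $(w,0)$ is an eigenvector with eigenvalue $a$ that only link 1 exposes. By Lemma 3, the strategy has infinite cost when $a^2p^1\ge1$. This is the fixed-mode phenomenon of [13].

**Example 4 (Assumption 2 cannot be dropped).** Let $p^1=p^2=1$ and $p^3=0$, and consider

$$X^n_{t+1}=2X^n_t+[U^0_t]_n+W^n_t\quad(n=1,2),\qquad X^3_{t+1}=2X^1_t+4X^2_t+W^3_t.$$

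The vector $(2,-1,0)$ gives a hidden mode of weight 4.

Suppose the $W^n_t$ are independent random signs, and that the remote controller knows $X^1_{t-1}$ and $X^2_{t-1}$ at time $t$. From $X^3_{t+1}$ it obtains $2W^1_{t-1}+4W^2_{t-1}+W^3_t$, which determines all three signs. By induction, it always knows $X^1$ and $X^2$ with a delay of one step. The actions $[U^0_t]_n=-2(2X^n_{t-1}+[U^0_{t-1}]_n)$ then keep the state bounded, so the cost is finite although $\theta\geq4$.

### B. Scope of the Results

If the local controllers do not act, (4) is a criterion of the eigenvalue-cycle type found in [2], [3]. If all links are permanently down, it is the quotient fixed mode criterion [14], [15]. The new content of Theorem 1(i) and (ii) lies between these cases, where signaling and packet loss interact.

For decoupled plants, [7] remains stronger in two respects. It gives the optimal strategy in closed form, and it needs no counterpart of Assumption 2 or of $\pi>0$. For coupled plants, the cycle problem has a nonclassical information structure, and we do not claim that $g^*$ is linear or stationary. The linear strategy of Lemma 2 is designed only to have finite cost, which may be large.

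## VII. Conclusion

Under Assumptions 1 and 2, an arbitrarily coupled DNCS admits finite average cost exactly when every hidden mode has weight below one. For decoupled plants this reduces to the known thresholds. Inside the region, Assumption 3 gives an optimal strategy that is mean-square stable. Finding that strategy explicitly for coupled plants remains open.

## Appendix A: Two Auxiliary Lemmas

The first lemma is a weak but uniform statement of Skolem–Mahler–Lech type. Its proof counts pairs as in Szemerédi's cube lemma [17].

**Lemma 6.** *There is a function $z(\ell)=o(\ell)$ with the following property. For any row vector $o$ and any vector $x$, if $oA^{kL}x=0$ for more than $z(\ell)$ values of $k\in\{0,\dots,\ell-1\}$, then $oA^{kL}x=0$ for all $k\ge d$.*

*Proof.* Consider sums $f(k)=\sum_\nu P_\nu(k)\nu^k$, where $\nu$ runs over the distinct nonzero eigenvalues of $A^L$ and the $P_\nu$ are polynomials. The *order* of $f$ is $\sum_\nu(1+\deg P_\nu)$, with $\deg0=-1$. For $k\ge d$, the sequence $oA^{kL}x$ is such a sum, of order at most $d$. Let $z_i$ be the largest number of zeros in $\{0,\dots,\ell-1\}$ of a sum of order $i$. Clearly $z_1=0$.

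Let $f$ have order $i\ge2$, and choose $\nu_0$ with $P_{\nu_0}\ne0$. For $r\ge1$, put $f_r(k)=f(k+r)-\nu_0^rf(k)$. By the choice of $L$, we have $\nu^r\ne\nu_0^r$ for $\nu\ne\nu_0$. So the degree attached to $\nu_0$ drops by exactly one and the other degrees are unchanged. Thus $f_r$ has order $i-1$.

Each pair $k<k'$ of zeros of $f$ gives a zero $k$ of $f_{k'-k}$. Hence $\binom{z_i}{2}\le\ell z_{i-1}$, and by induction $z_i=o(\ell)$. Take $z(\ell)=d+\max_{i\le d}z_i$. ∎

The second lemma adapts a dissipation argument from model predictive control [18].

**Lemma 7.** *Let $\beta\in(0,1)$, $a,\kappa>0$ and $h\ge1$. Suppose that $m_0=0$, that $m_j,b_j\ge0$, and that real numbers $u_j$ satisfy*

$$m_{j+1}\le\beta m_j+a(u_j-u_{j+1})+b_j,\qquad u_j\le\kappa m_j+b_j\qquad(0\le j<h).$$

*Then $u_h\le(2+1/a)\sum_{j<h}\gamma^{h-1-j}b_j$, where $\gamma=1-(1-\beta)/(1+a\kappa)\in(0,1)$.*

*Proof.* Put $y_j=m_j+au_j$. The second inequality gives $(1-\beta)m_j\ge(1-\gamma)(y_j-ab_j)$. The first then gives

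$$y_{j+1}\le y_j-(1-\beta)m_j+b_j\le\gamma y_j+(1+a)b_j.$$

Iterate, using $y_0\le ab_0$ and $au_h\le y_h$. ∎

## Appendix B: Proof of Lemma 1

We first record two properties of $\mathcal A$.

**(P1)** *$\mathcal A$ is closed under products, and under multiplication by $A$ on either side.*

The second statement holds because $\mathcal R_m$ and the row space of $O^n$ are invariant. For the first, take generators $ro$ and $r'o'$ associated with $n\rightsquigarrow m$ and $n'\rightsquigarrow m'$. Their product is $(or')\,ro'$. If $or'\ne0$, then $m'\to n$, so $n'\rightsquigarrow m$ and the product lies in $\mathcal A$. The same mechanism underlies quadratic invariance [19].

**(P2)** *The complex span of $\mathcal Ax$ is $\mathcal R_{S(x)}$. If $x$ is real, $\mathcal Ax$ is the real subspace $\mathcal R_{S(x)}$.*

Indeed, $m\in S(x)$ exactly when $ox\ne0$ for some row $o$ that may be paired with $\mathcal R_m$.

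Choose $\Delta_*\in\mathcal A$ to minimize $\operatorname{rank}(I-\Delta_*)$. This plays the role of a principal idempotent of a finite-dimensional algebra. We claim that every nonzero $v$ in the complex range of $I-\Delta_*$ satisfies $v\notin\mathcal R_{S(v)}$.

Suppose not. For all but finitely many real $\sigma$, the vector $x=\operatorname{Re}v+\sigma\operatorname{Im}v$ is nonzero and has $S(x)=S(v)$. It lies both in the range of $I-\Delta_*$ and in $\mathcal R_{S(x)}$. By (P2), $x=\Delta x$ for some $\Delta\in\mathcal A$. Then

$$(I-\Delta)(I-\Delta_*)=I-(\Delta+\Delta_*-\Delta\Delta_*)$$

has smaller rank than $I-\Delta_*$. By (P1), this contradicts minimality.

Set $\Phi=(I-\Delta_*)A^L$. Property (P1) gives $\Phi^k-A^{kL}\in\mathcal A$. Let $\Phi v=\mu v$ with $v\neq0$ and $|\mu|\ge1$. Then $v$ is in the range of $I-\Delta_*$, so $v\in\mathcal U_{S(v)}\setminus\mathcal R_{S(v)}$. Finally, $A^Lv-\mu v=\Delta_*A^Lv\in\mathcal R_{S(v)}$ by (P1) and (P2). ∎

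## Appendix C: Proof of Lemma 2

There is no noise in this appendix, and the initial state is $x$. A controller *knows* a quantity if it can compute it linearly from its observations. The frame has length $M=\ell L$, where $\ell$ is large and will be fixed at the end.

### A. Exchanging Data through the Plant

This step uses the signaling idea of [12]. For the first $d$ steps, all inputs are zero. Controller $n$ then knows $O^nx$, and hence $C^nA^jx$ for every $j$.

Suppose that $X_s=A^sx$, that $n\to m$, and that controller $n$ knows a scalar $\sigma$. Fix $r\in\mathcal R_n$ with $C^mr\ne0$. In $d$ steps, controller $n$ can produce $X_{s+d}=A^{s+d}x+\sigma r$, from which controller $m$ learns $\sigma$. In the next $d$ steps, controller $n$ adds $-\sigma A^dr\in\mathcal R_n$, which restores $X_{s+2d}=A^{s+2d}x$.

Repeat this along paths, one scalar at a time. At some time $M_0$ independent of $\ell$, we have $X_{M_0}=A^{M_0}x$, and each controller $m$ knows $O^nx$ for all $n\rightsquigarrow m$.

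From then on, controller $m$ can apply $U^m_j=K^m_jx$ for any gain whose rows lie in the sum of the row spaces of these $O^n$. Such gains give $X_j=G_jx$ with $G_j-A^j\in\mathcal A$. Every vector of $\mathcal R_m$ is reachable in $d$ steps, so the following holds.

**(P3)** *For any $s\ge M_0$ and $\Delta\in\mathcal A$, and whatever the earlier gains, the gains at times $s,\dots,s+d-1$ can be chosen so that $G_{s+d}=A^{s+d}+\Delta$.*

### B. Making the Data Visible on the Links

Let $\mathcal T=\{M_0+d,\dots,M-d\}$.

**Claim 1.** *The gains at times $M_0,\dots,M-d-1$ can be chosen so that the following holds for all $m\in\mathcal N$ and all $x$. If $C^mG_jx=0$ for at least $2d^2$ times $j\in\mathcal T$, then $C^m\mathcal Ax=\{0\}$.*

*Proof.* Let $\mathcal Y_m$ be the span of the rows of all $C^m\Delta$ with $\Delta\in\mathcal A$. Choose $\Delta_1,\dots,\Delta_d\in\mathcal A$ so that the rows of the $C^m\Delta_i$ span $\mathcal Y_m$.

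Let $\mathcal I\subseteq\mathcal T$ consist of $2d$ times with gaps of at least $d$. Let $\mathcal V$ be the span of the rows of $C^mA^j$, $j\in\mathcal I$. For all gains, the rows of $C^mG_j$, $j\in\mathcal I$, lie in $\mathcal V+\mathcal Y_m$.

For some gains they span this space. To see this, select $d$ times of $\mathcal I$ whose matrices $C^mA^j$ already span $\mathcal V$. By (P3), we can arrange $G_j=A^j$ at these times, and $G_j=A^j+\Delta_i$ at the $i$th of the other $d$ times.

So a minor that certifies spanning is a nonzero polynomial on the vector space of gains. There are finitely many pairs $(m,\mathcal I)$, so some gains make all these minors nonzero. Any $2d^2$ times contain such a set $\mathcal I$. If $C^mG_jx=0$ on $\mathcal I$, then every row of $\mathcal Y_m$ annihilates $x$. ∎

Fix such gains. Let $\mathcal O$ stack the matrices $C^mG_j$ for which $j\in\mathcal T$ and $\Gamma^m_j=1$. Let $\Pi$ be the orthogonal projection onto $\ker\mathcal O$. At time $M-d$, every controller knows $\mathcal Ox$, and hence $(I-\Pi)x$.

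### C. Bounding the Unreported Part

**Claim 2.** *$\mathbb E\|\Phi^\ell\Pi\|^2\to0$ as $\ell\to\infty$.*

*Proof.* Call a pair $(m,i)\in\mathcal N\times\{0,\dots,L-1\}$ *frequent* if link $m$ succeeds at more than $b_\ell=\max\{z(\ell),2d^2\}$ times $j\in\mathcal T$ with $j\equiv i\pmod L$. Let $\Omega$ be the random set of frequent pairs. For a fixed set $\omega$ of pairs, define

$$\mathcal K_\omega=\{x:\ C^m\mathcal Ax=\{0\}\text{ and }C^mA^{i+kL}x=0\ \text{ for all }(m,i)\in\omega,\ k\ge d\},$$

$$q_\omega=\prod_{i=0}^{L-1}q\big(\{m:(m,i)\notin\omega\}\big).$$

Neither depends on $\ell$. The proof has three parts.

*The kernel.* Let $x\in\ker\mathcal O$ and $(m,i)\in\Omega$. Claim 1 gives $C^m\mathcal Ax=\{0\}$, so $C^mG_jx=C^mA^jx$ for all $j\in\mathcal T$. Lemma 6, applied to each row of $C^mA^i$, then gives $C^mA^{i+kL}x=0$ for $k\ge d$. Thus $\ker\mathcal O\subseteq\mathcal K_\Omega$.

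*The growth rate.* By (P1) and $\Phi-A^L\in\mathcal A$, the subspace $\mathcal K_\omega$ is $\Phi$-invariant. Let $\rho_\omega$ be the spectral radius of $\Phi$ on it. We show that

$$\rho_\omega^2\,q_\omega<1. \tag{11}$$

This is clear if $\rho_\omega<1$. Otherwise, take an eigenvector $v\in\mathcal K_\omega$ of $\Phi$ whose eigenvalue $\mu$ has $|\mu|=\rho_\omega$. By Lemma 1, $(S(v),\mu,v)$ is a hidden mode.

Let $(m,i)\in\omega$. By (P2), $C^m\mathcal R_{S(v)}=\{0\}$. Consequently $0=C^mA^{i+dL}v=\mu^dC^mA^iv$, so $m\notin D_i$. It follows that $q_\omega\le\prod_iq(D_i)$, and hence $\rho_\omega^2q_\omega\le\theta<1$.

*The probability.* Split the frame into $\ell$ blocks of $L$ steps. Call block $k$ *clean* if $\Gamma^m_{kL+i}=0$ for all $(m,i)\notin\omega$. The blocks are clean independently, each with probability $q_\omega$. On the event $\Omega=\omega$, at most $b'_\ell=NLb_\ell+M_0+2d=o(\ell)$ blocks are not clean. For large $\ell$, therefore,

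$$\mathbb P(\Omega=\omega)\le\binom{\ell}{b'_\ell}\,q_\omega^{\ell-b'_\ell}.$$

The binomial coefficient is $e^{o(\ell)}$. By Gelfand's formula and (11),

$$\limsup_{\ell\to\infty}\Big(\mathbb P(\Omega=\omega)\,\big\|\Phi^\ell|_{\mathcal K_\omega}\big\|^2\Big)^{1/\ell}\le q_\omega\rho_\omega^2<1.$$

On $\Omega=\omega$ we have $\|\Phi^\ell\Pi\|\le\|\Phi^\ell|_{\mathcal K_\omega}\|$. Summing over the finitely many $\omega$ proves the claim. ∎

### D. The Final Correction

Since $\Phi^\ell-A^M\in\mathcal A$, property (P3) lets the local controllers use the last $d$ steps to obtain $G_M=\Phi^\ell$.

Let $\Pi_s$ be the spectral projection of $A$ associated with its eigenvalues of modulus less than one. By stabilizability, the range of $I-\Pi_s$ lies in the reachable subspace of $(A,B)$. The same is therefore true of the range of

$$\Phi^\ell-\Pi_sA^M=(\Phi^\ell-A^M)+(I-\Pi_s)A^M.$$

All controllers know $(I-\Pi)x$. During the same $d$ steps, they can jointly add inputs that shift the final state by $-(\Phi^\ell-\Pi_sA^M)(I-\Pi)x$. The result is $X_M=Fx$, where

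$$F=\Phi^\ell\Pi+\Pi_sA^M(I-\Pi).$$

By Claim 2 and $\|\Pi_sA^M\|\to0$, we have $\mathbb E\|F\|^2<1$ for large $\ell$. Only packets sent at times in $\mathcal T$ are used. ∎

## Appendix D: Proof of Lemma 3

There is nothing to prove if no hidden mode exists. Otherwise, fix a hidden mode $(S,\mu,v)$ and define the real subspaces

$$\mathcal M_t=\mathcal R_S+\operatorname{span}\{\operatorname{Re}A^tv,\ \operatorname{Im}A^tv\}.$$

They have period $L$. They strictly contain $\mathcal R_S$, since $A^tv\in\mathcal R_S$ would force $v\in\mathcal R_S$. They also satisfy $A\mathcal M_t\subseteq\mathcal M_{t+1}$, and $C^m\mathcal M_t=\{0\}$ for $m\notin D_t$.

Let $\Pi_S$ be the orthogonal projection onto $\mathcal R_S^\perp$. On $(\sum_t\mathcal M_t)/\mathcal R_S$, the map induced by $A^L$ is diagonalizable with eigenvalues $\mu$ and $\bar\mu$. Hence

$$\|\Pi_SA^kw\|\ge c\,|\mu|^{k/L}\|\Pi_Sw\|\qquad\text{for all }t,k\ge0\text{ and }w\in\mathcal M_t. \tag{12}$$

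### A. The Hidden Part of the Noise

Write $W_j=W_j'+W_j''$ with $W'_j\in\mathcal M_{j+1}$ and $W''_j\perp\mathcal M_{j+1}$. Put $\tilde W_j=W_j'-\mathbb E[W_j'\mid W_j'']$, which lies in $\mathcal M_{j+1}$.

If $\Pi_S\tilde W_j=0$ almost surely, then $\Pi_SW_j$ is almost surely a Borel function of $W''_j$. The law of $W_j$ is then carried by a Borel set whose intersection with each coset of $\mathcal M_{j+1}$ lies in one coset of $\mathcal R_S$. Such a set is Lebesgue null by Fubini's theorem, contrary to Assumption 2. By periodicity,

$$\inf_j\ \mathbb E\|\Pi_S\tilde W_j\|^2>0. \tag{13}$$

### B. What the Other Controllers Can Know

Call time $t$ *quiet* if all links in $D_t$ fail at $t$. Fix $T$ and condition on $\Gamma_{0:T}$, which does not change the law of the noises. Let $s\in\{0,\dots,T\}$ be the least integer such that $s+1,\dots,T$ are all quiet. Define

$$\mathcal G=\sigma\big(V_{0:T},\ W_{0:s-1},\ W''_{s:T-1}\big).$$

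We claim that for $s\le t\le T$, the coset $X_t+\mathcal M_t$ is $\mathcal G$-measurable, and so is $H^m_t$ for every $m\in\{0,\dots,N\}\setminus S$.

This is clear for $t=s$. Assume it for some $t<T$. The inputs of the controllers in $S$ enter through $\mathcal R_S$, so

$$X_{t+1}\equiv AX_t+\sum_{m\notin S}B^mU^m_t+W''_t\pmod{\mathcal M_{t+1}}.$$

Thus $X_{t+1}+\mathcal M_{t+1}$ is $\mathcal G$-measurable, and so is $Y^m_{t+1}$ for each $m\notin D_{t+1}$. These measurements include those of all local controllers outside $S$. They also include all delivered packets, because $t+1$ is quiet. This proves the claim.

### C. The Lower Bound

Expand the dynamics from time $s$ and apply $\Pi_S$, which removes the inputs of $S$. By the claim,

$$\Pi_SX_T=\zeta+\sum_{j=s}^{T-1}\Pi_SA^{T-1-j}\tilde W_j$$

for some $\mathcal G$-measurable $\zeta$. Given $\mathcal G$, the terms of the sum are independent and have zero mean. By (12) and (13),

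$$\mathbb E\big[\|X_T\|^2\mid\Gamma_{0:T}\big]\ge c\sum_{k=1}^{T-s}|\mu|^{2(k-1)/L}.$$

The event $T-s\ge k$ says that the last $k$ times are quiet. Its probability is at least $\bar q^{\lceil k/L\rceil}$, where $\bar q=\prod_{t<L}q(D_t)$. Since $(k-1)/L\ge\lceil k/L\rceil-1$,

$$\mathbb E\|X_T\|^2\ge c\,|\mu|^{-2}\sum_{k=1}^T\big(|\mu|^2\bar q\big)^{\lceil k/L\rceil}.$$

The constant does not involve the law of the links. Choose one hidden mode for each of the finitely many tuples $(\mu,D_0,\dots,D_{L-1})$, and take the smallest of their constants. One of these modes has weight $\theta$, which proves the lemma. ∎

## Appendix E: Proof of Lemma 4

We first show that for every $f$ and $j\ge0$,

$$\Psi^*_\infty\le\Psi_j(f)+c\Big(\mathbb E^f\big[\mathbf 1\{\tau\ge j\}\|X_j\|^2\big]+\mathbb P(\tau\ge j)\Big). \tag{14}$$

Follow $f$ before time $j$, and then use the strategy of Lemma 2 in frames starting at $t_k=j+kM$. The event $\{\tau\ge t_k\}$ is determined before time $t_k$. Put $a_k=\|\mathbf 1\{\tau\ge t_k\}X_{t_k}\|_2$. By (5),

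$$a_{k+1}\le\alpha a_k+c\,\mathbb P(\tau\ge t_k)^{1/2}.$$

Since $\tau$ is geometric, $\sum_k\mathbb P(\tau\ge t_k)\le c\,\mathbb P(\tau\ge j)$. Young's convolution inequality then gives

$$\sum_ka_k^2\le c\big(a_0^2+\mathbb P(\tau\ge j)\big).$$

By (5), frame $k$ contributes at most $c\,(a_k^2+\mathbb P(\tau\ge t_k))$ to the cycle cost. This proves (14). Taking $j=0$ shows that $\Psi^*_\infty<\infty$.

Now let $\Psi_h(f)<\infty$. Take $\Xi$ from (2) for the matrix $A+BK_*$, and set

$$m_j=\mathbb E^f\big[\mathbf 1\{\tau\ge j\}\|X_j\|^2_\Xi\big],\qquad u_j=\Psi^*_\infty-\Psi_j(f).$$

The dynamics can be written as

$$X_{j+1}=(A+BK_*)X_j+B(U_j-K_*X_j)+W_j. \tag{15}$$

Apply (2) on the event $\{\tau>j\}$. This gives

$$m_{j+1}\le\beta m_j+a(u_j-u_{j+1})+c\,\mathbb P(\tau\ge j)$$

for a constant $a>0$. Together with (14), these are the hypotheses of Lemma 7 with $b_j=c\,\mathbb P(\tau\ge j)$. No constant depends on $f$ or $h$, so

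$$\delta_h\le c\sum_{j<h}\gamma^{h-1-j}\,\mathbb P(\tau\ge j).$$

The right side decays geometrically. ∎

## Appendix F: Proof of Lemma 5

The proof uses completion of squares and a splitting of the state, as [6] does for decoupled plants. Put $e_t=\mathbb E^g\|U_t-K_*X_t\|_\Lambda^2$ and $J_{-1}=0$. If $J_{t-1}(g)<\infty$, then (3) gives

$$J_{t-1}(g)+\mathbb E\|X_t\|^2_{P_*}=t\operatorname{tr}(P_*\Sigma)+\sum_{j<t}e_j. \tag{16}$$

Let $r_s$ be the probability that $s$ is a renewal time, so that $r_0=1$ and $r_s=\pi$ for $s\ge1$. Given a renewal time $s$, define

$$\tilde X_j=X_{s+j}-(A+BK_*)^jX_s,\qquad \tilde U_j=U_{s+j}-K_*(A+BK_*)^jX_s.$$

This pair obeys the plant equation with $\tilde X_0=0$, and

$$\tilde U_j-K_*\tilde X_j=U_{s+j}-K_*X_{s+j}.$$

Condition on $(W_{0:s-1},\Gamma_{0:s})$. All information available at time $s$ becomes constant, while the future noises and link states keep their law. For any $g$, the actions $\tilde U$ are then generated by an admissible strategy for the cycle problem. For $g^*$, this strategy is $f_s$ until the next renewal.

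### A. The Upper Bound and Stability

Under $g^*$,

$$e_t=\sum_{s\le t}r_s\big(\Psi_{t-s+1}(f_s)-\Psi_{t-s}(f_s)\big).$$

Summing over $t$ gives

$$\sum_{t\le T}e_t\le\sum_{s\le T}r_s\big(\Psi^*_\infty+2^{-s}\big)\le(T+1)\pi\Psi_\infty^*+c.$$

With (16), this yields $J_T(g^*)\le(T+1)J^*+c$.

Each difference in the formula for $e_t$ is at most $\Psi_\infty(f_s)-\Psi^*_{t-s}\le2^{-s}+\delta_{t-s}$. Hence $e_t\le2+\sum_h\delta_h$, which is finite by Lemma 4. Property (6) follows from (15) and $\rho(A+BK_*)<1$.

### B. The Lower Bound

Let $g$ be any strategy with $J_T(g)<\infty$, and let $t\le T+1$. Grouping times by their latest renewal gives

$$\sum_{j<t}e_j\ge\sum_{s<t}r_s\Psi^*_{t-s}\ge t\pi\Psi^*_\infty-\sum_h\delta_h.$$

Put $u_t=tJ^*-J_{t-1}(g)$, and let $m_t$ be as in (7). By (16),

$$u_t\le\big(1+\|P_*\|\big)m_t+\sum_h\delta_h.$$

By (7),

$$m_{t+1}\le\beta m_t+a(u_t-u_{t+1})+aJ^*+b.$$

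Lemma 7 with constant $b_j$ gives $u_{T+1}\le c$, uniformly in $g$ and $T$. Therefore $J_T^*\ge(T+1)J^*-c$. ∎

## Appendix G: Proofs of Corollaries 1 and 2

**Corollary 1.** Let $S$ be closed with $\rho(A_S)\ge1$. An eigenvector of $A_S$ for an eigenvalue of largest modulus gives a hidden mode. Since $D_t\subseteq S$, its weight is at least $(\rho(A_S)^2q(S))^L$. Thus $\theta<1$ always implies (10).

Conversely, assume (10) and take a hidden mode $(S,\mu,v)$. In case (b), $D_t=S$ for all $t$, so the weight is at most $(\rho(A_S)^2q(S))^L<1$.

In case (a), exactly one eigenvalue $\lambda$ of $A_S$ satisfies $\lambda^L=\mu$. It follows that $Av-\lambda v\in\mathcal R_S$, so $D_t=D$ is constant. The subspace $\mathcal R_S+\mathbb Cv$ is $A$-invariant and is annihilated by $C^m$ for $m\notin D$. Therefore

$$\mathcal R_D\subseteq\mathcal R_S\subsetneq\mathcal R_S+\mathbb Cv\subseteq\mathcal U_D.$$

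So $D$ is closed and $\lambda$ is an eigenvalue of $A_D$. The weight is at most $(\rho(A_D)^2q(D))^L<1$.

Finally, let each packet be any measurable function of what its sender knows before transmission. Repeat Appendix D, calling a time quiet if all links in $S$ fail. Packets delivered at quiet times come from controllers outside $S$, so they remain $\mathcal G$-measurable. The bound then holds with $\bar q=q(S)^L$. If (10) fails, $\mathbb E\|X_T\|^2\ge cT$, and the cost is infinite by (8). ∎

**Corollary 2.** In the decoupled model every set is closed, and $A_{\{n\}}$ is the unreachable part of $(A^{nn},B^{nn})$. By pole placement, $\rho_n:=\rho(A_{\{n\}})=\min_K\rho(A^{nn}+B^{nn}K)$. If $\theta<1$, then (10) with $S=\{n\}$ gives (1).

Conversely, assume (1) and take a hidden mode $(S,\mu,v)$. For some $n\in S$, the $n$th block of $v$ lies outside $\mathcal R_n$. Its class is an eigenvector of $A_{\{n\}}^L$ with eigenvalue $\mu\neq0$. Hence $|\mu|\le\rho_n^L$, and $n\in D_t$ for all $t$. The weight is at most $(\rho_n^2p^n)^L<1$. ∎
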